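# On the possible decay rates of the Cramér-Rao bound for the power of stationary spherically invariant random processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whittle's formula was recently extended to stationary compound Gaussian processes. When the texture has a density, the resulting information rate vanishes for the power parameter, so it does not give the order of the corresponding Cramér-Rao bound (CRB). We determine, up to constant factors, all the orders that can occur for real-valued processes with a regular spectrum and a known texture distribution. The CRB from $n$ observations can be of order $1/\rho_n$ if and only if $\rho_n=O(n)$ and $\log\rho_n$ stays within a bounded distance of a convex nonincreasing function of $1/n$. Among these rates, textures with a density realize exactly those with $\rho_n=o(n)$. Textures with a square-integrable density realize exactly those with $\sum\rho_n/n^2<\infty$, and singular continuous textures exactly those for which this series diverges. Doubling the record divides the CRB by $o(\sqrt{n\log n})$, and this is optimal even for infinitely differentiable densities. The examples are Riesz products. They also give a converse, up to constant factors, to the log-convexity of Fisher information along the one-dimensional heat flow.

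## I. Introduction

A compound Gaussian process (CGP), or spherically invariant random process (SIRP) [1], is obtained by multiplying a centered Gaussian process by the square root of one positive random variable $\tau$, the texture. It is a standard model for heavy-tailed signals such as radar clutter. Its Fisher information matrix (FIM) for $n$ observations is given by a Slepian-Bangs formula [2]. The inverse of the FIM, the CRB, is the usual benchmark for estimators.

For stationary Gaussian processes, Whittle's formula [3] gives the limit of ${\rm FIM}/n$. Delmas, Abeida and Fortunati [4] extended it to CGPs, and [5] treats complex and cyclostationary processes. For a known texture distribution, the covariance part of the extended formula depends on $\tau$ only through the total mass $\beta$ of its atoms. If $\beta=0$, the limit is singular in the direction of the power. The CRB on the power is at least the Gaussian one [6], and it has a positive limit for Student's $t$ processes [4]. In general, its behavior is left in [4, Sec. VI] to a separate study of each texture.

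The closest other results concern the Fisher information $\mathcal J_X(t)$ of a random variable $X$ observed in Gaussian noise of variance $t$. Wu and Verdú [7], working with the minimum mean-square error, showed that $t\mathcal J_X(t)$ tends to the atomic mass of $X$ as $t\to0$ when $X$ has no singular continuous part. They also found that it oscillates for the Cantor distribution. Ledoux, Nair and Wang [8] proved that $\mathcal J_X$ is log-convex, as conjectured in [9]. The stronger conjecture of complete monotonicity is false [10], and log-convexity fails in higher dimension [11]. To our knowledge, the possible orders of growth of $\mathcal J_X$ have not been determined.

This paper characterizes the possible orders in both problems, under the assumptions of Section II-A. We show that the two problems are equivalent. We then realize, up to constant factors, every nonincreasing log-convex function that is $O(1/t)$. The construction combines a selection of tangent lines, taken from the work of Abakumov and Doubtsov on holomorphic functions [12], with Riesz products [13, Ch. V]. The main new estimate is a pointwise bound on the score of a smoothed Riesz product. It keeps the exact Gaussian damping of each frequency and holds even when the product is singular.

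Section II recalls the model and the tools. Section III gives the reduction to Gaussian noise, and Section IV the construction. The classification is in Section V, and Section VI gives explicit examples. Section VII concludes. The longer proofs are in the Appendix.

We abbreviate random variable and probability density function as r.v. and p.d.f. For positive quantities, $x\asymp y$ means that $x/y$ and $y/x$ are bounded for all large $n$, or all small $t$. The letters $c,C$ denote positive constants that may change from line to line. $Z$ is an independent standard Gaussian r.v., and $\gamma_t$ is the p.d.f. of $\sqrt tZ$. If $Y$ has p.d.f. $p$, then $\mathcal I(Y)=\int p'^2/p$.

## II. Statistical Background

### A. Preliminaries on stationary SIRP

Let $(\mathbf x_k)$ be a stationary SIRP in $\mathbb R^m$, with $m$ fixed, and put $N=mn$. The vector of $n$ consecutive observations is

$$\mathbf y_n=\boldsymbol\mu_n+\sqrt\tau\,\boldsymbol\Sigma_n^{1/2}\mathbf n_0,\qquad \mathbf n_0\sim\mathcal N_N(\mathbf 0,\mathbf I).\tag{1}$$

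The texture $\tau>0$ is independent of $\mathbf n_0$, has a known distribution, and satisfies ${\rm E}(\tau)=1$. The block Toeplitz matrix $\boldsymbol\Sigma_n$ is generated by $\sigma^2\mathbf R(k,\boldsymbol\eta)$, where $\sigma^2$ is the power and $\boldsymbol\eta$ is an optional shape parameter. We take the mean as known. A separately parameterized mean with finite information is decoupled from $(\sigma^2,\boldsymbol\eta)$ and changes nothing below.

As in [4], the covariance sequence and its parameter derivatives are absolutely summable, and the spectrum is positive definite at every frequency. We also assume that the Gaussian Whittle matrix of $(\sigma^2,\boldsymbol\eta)$ is nonsingular. This second-order model is fixed throughout, and ${\rm CRB}_n$ denotes the CRB on $\sigma^2$.

### B. Reminder on the Slepian-Bangs formula

Let $\mathbf D_k=\boldsymbol\Sigma_n^{-1}\partial\boldsymbol\Sigma_n/\partial\theta_k$, with $\boldsymbol\theta=(\log\sigma^2,\boldsymbol\eta)$. Then [4, (9)-(14)]

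$$[{\rm FIM}]_{k,\ell}=a_{1,N}{\rm Tr}(\mathbf D_k\mathbf D_\ell)+a_{2,N}{\rm Tr}(\mathbf D_k){\rm Tr}(\mathbf D_\ell).\tag{2}$$

Here $a_{1,N}=\xi/2$ and $a_{2,N}=(\xi-1)/4$, where $\xi={\rm E}[\mathcal Q^2\varphi^2(\mathcal Q)]/(N(N+2))$, $\mathcal Q=\tau\chi^2_N$, $\varphi=-2g_N'/g_N$, and $g_N$ is the density generator. One has $N/(N+2)\le\xi\le1$ [4, (28)].

The p.d.f. of $\log\mathcal Q$ is proportional to $e^{Ny/2}g_N(e^y)$. Its score is the centered r.v. $(N-\mathcal Q\varphi(\mathcal Q))/2$, and hence

$$J_n\stackrel{\rm def}{=}N(a_{1,N}+Na_{2,N})=\mathcal I(\log\tau+\log\chi^2_N)\le N/2.\tag{3}$$

The limit of $na_{2,N}$ given in [4, Result 7] is equivalent to $J_n/n\to m\beta/2$.

**Lemma 1.** *For every texture, ${\rm CRB}_n\asymp1/J_n$.*

*Proof:* For the shape indices, put $[\mathbf u_n]_k={\rm Tr}(\mathbf D_k)/N$ and $[\mathbf V_n]_{k,\ell}={\rm Tr}(\mathbf D_k\mathbf D_\ell)-N[\mathbf u_n]_k[\mathbf u_n]_\ell$. Then (2) becomes

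$${\rm FIM}=J_n(1,\mathbf u_n^T)^T(1,\mathbf u_n^T)+a_{1,N}{\rm Blkdiag}(0,\mathbf V_n).$$

By [4, Result 5], ${\rm Tr}(\mathbf D_k)/n$ and ${\rm Tr}(\mathbf D_k\mathbf D_\ell)/n$ converge to their spectral integrals. So $\mathbf u_n$ converges, and $\mathbf V_n/(2n)$ tends to a Schur complement of the Gaussian Whittle matrix, which is positive definite. For large $n$, inversion gives

$${\rm CRB}_n=\sigma^4\left(\frac1{J_n}+\frac{\mathbf u_n^T\mathbf V_n^{-1}\mathbf u_n}{a_{1,N}}\right).\tag{4}$$

The second term is nonnegative and $O(1/n)$, hence $O(1/J_n)$. ∎

### C. Reminder on Fisher information in Gaussian noise

For a real r.v. $X$, let $Y=X+\sqrt tZ$ and $\mathcal J_X(t)=\mathcal I(Y)$. The score of $Y$ is $-{\rm E}(Z|Y)/\sqrt t$, so

$$0<\mathcal J_X(t)=t^{-1}{\rm E}\big[{\rm E}(Z|Y)^2\big]\le1/t.\tag{5}$$

Integration by parts and the Cauchy-Schwarz inequality give the following known bound for any $Y$ with finite information (see, e.g., [14, Prop. 1]):

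$$\mathcal I(Y)\ge\omega^2|{\rm E}(e^{i\omega Y})|^2,\qquad\omega\in\mathbb R.\tag{6}$$

We also use the theorem of [8], for which Appendix A gives a short verification.

**Lemma 2 (Ledoux, Nair and Wang).** *For every real r.v. $X$, the function $\log\mathcal J_X$ is convex and nonincreasing on $(0,\infty)$.*

## III. Reduction to Gaussian Noise

The r.v. $\log(\chi^2_N/N)$ is approximately Gaussian with variance $2/N$. Since $J_n$ may be much smaller than $N$, an approximation of $J_n$ with error $o(N)$ would not suffice. The following uniform comparison is proved in Appendix B.

**Result 1.** *There is an absolute constant $C$ such that, for every texture and all $m,n\ge1$,*

$$\Big|\sqrt{J_n}-\sqrt{\mathcal J_{\log\tau}(2/N)}\Big|\le C.\tag{7}$$

For a fixed texture, both square roots are bounded away from zero. For the second, this follows from monotonicity. For the first, the r.v.s $\log(\tau\chi^2_N/N)$ are tight, so (6) applies with one small $\omega$ for all $n$. After rescaling, Lemma 1 therefore gives

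$${\rm CRB}_n\asymp\frac1{\mathcal J_X(1/n)},\qquad X=\sqrt{m/2}\,\log\tau.\tag{8}$$

Any $X$ with ${\rm E}\exp(\sqrt{2/m}\,X)<\infty$ arises in this way after a translation, which leaves $\mathcal J_X$ unchanged.

## IV. Distributions With a Prescribed Fisher Information

### A. Selection of the frequencies

Given positive integers $\omega_j$ and amplitudes $\alpha_j>0$, put $b_j=\alpha_j\omega_j$ and

$$G(t)=\sum_jb_je^{-\omega_j^2t/2},\qquad G_*(t)=\sup_jb_je^{-\omega_j^2t/2}.\tag{9}$$

Both are zero for an empty family. The next lemma adapts the method of [12] and is proved in Appendix C.

**Lemma 3.** *Let $r:(0,1]\to(0,\infty)$ be nonincreasing, log-convex, unbounded and $O(1/t)$. There are integers $1\le\omega_1\le\omega_2\le\cdots$ tending to infinity, and amplitudes $0<\alpha_j\le1/3$, such that $b_{j+1}\ge100\,b_j$ and*

$$c\,r(t)\le G_*^2(t)\le G^2(t)\le C\,r(t),\qquad0<t\le1.\tag{10}$$

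### B. Fisher information of Riesz products

Suppose that the indices $j$ are divided into finite clusters $B_1,B_2,\dots$, whose number may be finite or infinite. Let $u_k$ and $v_k$ be the smallest and largest frequencies in $B_k$, and assume

$$u_{k+1}\ge10\,v_k,\qquad A_k\stackrel{\rm def}{=}\sum_{j\in B_k}\alpha_j\le\frac12.\tag{11}$$

Define $P_0=1$ and

$$f_k(x)=\sum_{j\in B_k}\alpha_j\cos(\omega_jx),\qquad P_k=\prod_{l\le k}(1+f_l).$$

The degree of $P_k$ is $d_k=v_1+\dots+v_k\le u_{k+1}/9$. Thus $P_{k+1}-P_k$ contains only frequencies of modulus at least $8u_{k+1}/9$. The positive measures $P_k\,dx/2\pi$ therefore converge weakly to a $2\pi$-periodic measure $\nu$ with unit mass per period.

Fix a smooth $\psi$ supported in $[-2\pi,2\pi]$ with $\sum_{l\in\mathbb Z}\psi^2(x+2\pi l)=1$. Then $\psi^2\nu$ is a probability measure on $\mathbb R$. Windowed periodic densities were used for another purpose in [11]. The following estimate is proved in Appendix D.

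**Lemma 4.** *Under (11), if $X$ has distribution $\psi^2\nu$, then for all $t>0$,*

$$\tfrac14G_*^2(t)\le\mathcal J_X(t)\le C\big(1+G^2(t)\big),\tag{12}$$

*where $C$ depends only on $\psi$.*

### C. A converse to log-convexity

Combining these lemmas gives the following result, proved in Appendix E.

**Result 2.** *Let $r:(0,1]\to(0,\infty)$ be nonincreasing, log-convex and $O(1/t)$.*

1. *There is a bounded r.v. $X$ with $\mathcal J_X\asymp r$. It can be chosen with a square-integrable p.d.f. if $\int_0^1r<\infty$, and singular continuous otherwise.*
2. *If $r(t)=o(1/t)$, there is an $X$ with $\mathcal J_X\asymp r$ that has a $C^\infty$ p.d.f. and finite exponential moments of all orders.*

Together with (5) and Lemma 2, this determines all the possible orders of $\mathcal J_X(t)$ as $t\to0$.

## V. Decay Rates of the CRB for Stationary SIRP

### A. Classification of the rates

**Definition 1.** A positive sequence $(r_n)$ is *admissible* if $n(n+1)\log(r_{n+1}/r_n)$ is nonnegative and nondecreasing. Equivalently, the polygon through the points $(1/n,\log r_n)$ is convex and nonincreasing.

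Our main result is the following.

**Result 3.** *Under the assumptions of Section II-A, let $(\rho_n)$ be a positive sequence. There is a texture for which*

$${\rm CRB}_n\asymp1/\rho_n$$

*if and only if $\rho_n=O(n)$ and $\rho_n\asymp r_n$ for some admissible $(r_n)$. For such a sequence, the texture can be chosen*

- *(a) with a p.d.f. if and only if $\rho_n=o(n)$;*
- *(b) with a square-integrable p.d.f. if and only if $\sum_n\rho_n/n^2<\infty$;*
- *(c) singular continuous if and only if $\sum_n\rho_n/n^2=\infty$.*

*In (a), the p.d.f. can be taken $C^\infty$, with ${\rm E}(\tau^s)<\infty$ for all real $s$. In (b) and (c), the support can be taken compact in $(0,\infty)$.*

*Proof:* For any texture, $r_n=\mathcal J_X(1/n)$ is admissible by Lemma 2 and at most $n$ by (5). With (8), this proves that the general condition is necessary.

Conversely, let $r(t)$ be the exponential of the polygon in Definition 1. On $[1/(n+1),1/n]$ we have $r_n\le r(t)\le r_{n+1}$. Hence the conditions $r_n=O(n)$, $r_n=o(n)$ and $\sum r_n/n^2<\infty$ are equivalent to $r=O(1/t)$, $r=o(1/t)$ and $\int_0^1r<\infty$, respectively. Result 2 and (8) give all the existence statements. Necessity in (a)-(c) is proved in Appendix F. ∎

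We record four consequences.

1) *Regular rates.* Every positive nondecreasing $\rho_n=O(n)$ with $\rho_{2n}\le C\rho_n$ occurs. Indeed, sums of log-convex functions are log-convex, so

$$r_n=\rho_1+\sum_{k\ge1}(\rho_{2^k}-\rho_{2^{k-1}})e^{-2^k/n}$$

is admissible. Splitting the sum according to whether $2^k\le n$ gives

$$\frac{\rho_n}{eC}\le r_n\le\rho_n\Big(1+\sum_{l\ge1}C^le^{-2^{l-1}}\Big).$$

2) *No general convergence rate in the extended Whittle formula.* For a continuous p.d.f., [4] gives $J_n/n\to0$. This convergence can be arbitrarily slow. Given positive $\epsilon_n\to0$, put $\delta_n=\sup_{l\ge n}\sqrt{\epsilon_l}$ and $\rho_n=\max_{l\le n}l\delta_l$. Then $\rho_n=o(n)$ and $\rho_{2n}\le2\rho_n$. So some $C^\infty$ p.d.f. with all moments finite has $J_n/n\ge\epsilon_n$ for all large $n$.

3) *Nonatomic textures.* Taking $\rho_n=n$ in (c) gives $\beta=0$ and $\liminf J_n/n>0$. Alternatively, let $\rho_n$ alternate between staying constant until $\rho_n/n$ is as small as we wish and growing proportionally to $n^2$ until it reaches $n$. The resulting texture has $\liminf J_n/n=0<\limsup J_n/n$, so the FIM rate has no limit. Thus the known-texture formula of [4, Results 7 and 8] does not extend to all singular continuous textures, which its proof does not treat. The Gaussian-noise form of this obstruction is due to [7].

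4) *Convexity is a real restriction.* Admissibility implies $r_{4n}/r_{2n}\ge(r_{2n}/r_n)^{1/2}$. A large gain at one doubling must therefore be followed by another. For example, the sequence $\rho_n=k!$ for $k!\le n<(k+1)!$ is nondecreasing and at most $n$, but no texture realizes it.

### B. Gain from doubling the record

For a Gaussian process, doubling $n$ asymptotically halves the CRB. The next result, proved in Appendix G, gives the largest possible gain for a CGP.

**Result 4.** *Under the assumptions of Section II-A, every texture satisfies*

$${\rm CRB}_n/{\rm CRB}_{2n}=o\big(\sqrt{n\log n}\big).$$

*For every positive sequence $\epsilon_n\to0$, there is a texture with a $C^\infty$ p.d.f. for which this ratio exceeds $\epsilon_n\sqrt{n\log n}$ for infinitely many $n$.*

## VI. Illustrations

For the scalar AR(1) covariance $\sigma^2\eta^{|k|}$ with $|\eta|<1$, formula (4) reads

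$${\rm CRB}_n=\sigma^4\left(\frac1{J_n}+\frac{2\eta^2(n-1)}{a_{1,n}\,n^2(1-\eta^2+2\eta^2/n)}\right).$$

Take $\tau$ proportional to $e^{\sqrt2X}$, where $X$ has distribution

$$\psi^2(x)\prod_{k\ge1}\big(1+\alpha_k\cos(10^kx)\big)\frac{dx}{2\pi}.$$

For each choice below, $G(1/n)$ is comparable to its term with $10^k$ closest to $\sqrt n$. Lemma 4 and (8) give the order of the CRB, and Steps 2 and 3 of Appendix E give the type of the texture.

| $2\alpha_k$ | Order of ${\rm CRB}_n$ | Texture |
|---|---|---|
| $10^{-k(1-s)}$, $0<s<1$ | $n^{-s}$ | square-integrable p.d.f. |
| $k^{-s/2}$, $s>1$ | $(\log n)^s/n$ | square-integrable p.d.f. |
| $k^{-s/2}$, $0\le s\le1$ | $(\log n)^s/n$ | singular continuous |

All these textures have $\beta=0$.

## VII. Conclusion

For a known texture distribution and a regular spectrum, the order of the inverse CRB on the power is restricted only by monotonicity, the bound $O(n)$, and log-convexity in $1/n$. Two further tests identify the types of texture that realize a given order. These statements concern the bound itself, up to constant factors. We make no claim that an estimator attains it, since the power of a single record is $\sigma^2\tau$ rather than $\sigma^2$.

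## Appendix

### A. Proof of Lemma 2

First let $X$ be bounded. Let $p$ be the p.d.f. of $Y$, and $s_l=(\log p)^{(l)}(Y)$. The classical heat-flow identities (see, e.g., [11, Lemma 4]) are

$$\mathcal J_X={\rm E}(s_1^2),\qquad\mathcal J_X'=-{\rm E}(s_2^2),\qquad\mathcal J_X''={\rm E}(s_3^2-2s_2^3).$$

Put $T=s_3+2s_1s_2+s_1^3/3$. Apply ${\rm E}(s_1F)=-{\rm E}(F')$ to $F=s_1s_2,\ s_1^3,\ s_1^5,\ s_1^3s_2$ and $s_1s_2^2$. This gives

$${\rm E}(s_1T)=\mathcal J_X',\qquad{\rm E}(T^2)=\mathcal J_X''-{\rm E}(s_1^6)/45.$$

The Cauchy-Schwarz inequality yields $\mathcal J_X'^2\le\mathcal J_X\mathcal J_X''$.

For general $X$, restrict its distribution to $[-M,M]$ and let $p_M$ be the convolution of this restriction with $\gamma_t$. Then $p_M'^2/p_M$ converges pointwise to $p'^2/p$ and is dominated by the integrable function $t^{-2}{\rm E}[(y-X)^2\gamma_t(y-X)]$. Both properties pass to the limit. ∎

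### B. Proof of Result 1

**Step 1 (the two noises).** Let $\kappa=N/2\ge1/2$. Let $k_0=\gamma_1$, let $k_1$ be the p.d.f. of $\sqrt\kappa\log(\chi_N^2/N)$, and put $k=k_0+k_1$. With $u=z/\sqrt\kappa$, Stirling's formula gives

$$L(z)\stackrel{\rm def}{=}\log\frac{k_1(z)}{k_0(z)}=-\kappa\Big(e^u-1-u-\frac{u^2}2\Big)-\varepsilon_\kappa,\qquad0<\varepsilon_\kappa<\frac1{12\kappa}.$$

By Taylor's formula, $|L|+|L'|\le C\kappa^{-1/2}(1+|z|^3)(1+e^u)$.

Under both $k_0$ and $k_1$, each positive moment of $|z|$ and of $e^u$ is bounded uniformly in $\kappa$. This is immediate for $k_0$. For $k_1$, the inequality $e^u-1-u\ge c\min(u^2,|u|)$ gives $k_1(z)\le Ce^{-c|z|}$, and the $q$th moment of $e^u$ is $\prod_{l<q}(1+l/\kappa)$. Therefore

$$\int(L^4+L'^4)\,k\le C\kappa^{-2},\qquad\int z^4k\le C.\tag{13}$$

Put $\phi_l=\sqrt{k_l}$. Since $\phi_0'=-z\phi_0/2$ and $\phi_1'=(L'-z)\phi_1/2$, we have

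$$|\phi_1-\phi_0|\le\tfrac12|L|\sqrt k,\qquad|\phi_1'-\phi_0'|\le(|L'|+|zL|)\sqrt k.\tag{14}$$

**Step 2 (mixing).** Let $U=\sqrt\kappa\log\tau$. Consider $\Phi_l=\phi_l(y-U)$ and $\Phi_l'=\phi_l'(y-U)$ as vectors in the $L^2$ space of $U$. The p.d.f. of $U$ plus the noise $k_l$ is $p_l(y)=\|\Phi_l\|^2$. With $e_l=\Phi_l/\|\Phi_l\|$, we have $(\sqrt{p_l})'=\langle e_l,\Phi_l'\rangle$. Hence

$$|(\sqrt{p_1})'-(\sqrt{p_0})'|\le\|\Phi_1'-\Phi_0'\|+\|e_1-e_0\|\,\|\Phi_0'\|.\tag{15}$$

The square of the first term integrates over $y$ to $\int(\phi_1'-\phi_0')^2$, which is at most $C/\kappa$ by (13) and (14).

For the second term, put $p=p_0+p_1$ and define the averaging operator $M_y(F)={\rm E}[(Fk)(y-U)]/p(y)$. From $\|e_1-e_0\|\le2\|\Phi_1-\Phi_0\|/\max_l\|\Phi_l\|$ and (14),

$$\|e_1-e_0\|^2\|\Phi_0'\|^2\le\tfrac12\,p(y)M_y(L^2)M_y(z^2).$$

Now $\int pM_y(F)\,dy=\int Fk$. By the Cauchy-Schwarz and Jensen inequalities, the right side integrates to at most $\frac12(\int L^4k)^{1/2}(\int z^4k)^{1/2}\le C/\kappa$.

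So the left side of (15) has $L^2(\mathbb R)$ norm at most $C/\sqrt\kappa$. Since $J_n=4\kappa\int((\sqrt{p_1})')^2$ and $\mathcal J_{\log\tau}(1/\kappa)=4\kappa\int((\sqrt{p_0})')^2$, the triangle inequality gives (7). ∎

### C. Proof of Lemma 3

**Step 1 (tangent lines).** Approximate $\frac12\log r$ uniformly by a convex nonincreasing polygon with locally finitely many corners, round the corners, and subtract $t$. This gives a convex $C^1$ function $\Lambda$ with $\Lambda'<0$ and $\Lambda-\frac12\log r$ bounded. Both $\Lambda$ and $-\Lambda'$ tend to $+\infty$ at $0$.

Let $D(t,s)\ge0$ be the gap at $t$ between $\Lambda$ and its tangent at $s$. It is continuous and vanishes for $s=t$. For fixed $t$, clearly $D(s,t)\to\infty$ as $s\to0$. Also $D(t,s)\to\infty$, because the tangent at $s$ has value at most $\Lambda(t/2)+\Lambda'(s)t/2$ at $t$. Starting from $t_1=1$, we can thus choose $t_{j+1}<t_j$ with

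$$\min\{D(t_j,t_{j+1}),D(t_{j+1},t_j)\}=\log100.\tag{16}$$

Continuity of $D$ forces $t_j\to0$.

Write the tangent at $t_j$ as $\ell_j(t)=\log b_j-\lambda_jt$. The function $\ell_j-\ell_{j+1}$ is nondecreasing, so (16) gives

$$\ell_j-\ell_{j+1}\ge\log100\ \text{ for }t\ge t_j,\qquad\ell_{j+1}-\ell_j\ge\log100\ \text{ for }t\le t_{j+1}.$$

Taking $t=0$ gives $b_{j+1}\ge100b_j$. For $t\in[t_{j+1},t_j]$, the terms $e^{\ell_l(t)}$ decrease by a factor of at least $100$ at each step away from $\{j,j+1\}$. Hence $\sum_le^{\ell_l(t)}\le3e^{\Lambda(t)}$. Moreover, by (16) and convexity, one of $\ell_j,\ell_{j+1}$ is at least $\Lambda-\log100$ on this whole interval.

**Step 2 (integer frequencies).** Put $\omega_j=\lceil\sqrt{2\lambda_j}\rceil$, so that $0\le\omega_j^2/2-\lambda_j\le\omega_j$. Then $G\le3e^\Lambda\le C\sqrt r$. Evaluating at $t=\omega_j^{-2}$ shows that $b_j\le C\omega_j$.

Given $t$, choose $l$ with $\ell_l(t)\ge\Lambda(t)-\log100$. Since $\Lambda$ is bounded below, $\lambda_lt\le C+\log\omega_l$. Either $\omega_l=1$ or $\lambda_l\ge\omega_l^2/8$, and in both cases $\omega_lt\le C$. Therefore

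$$G_*(t)\ge e^{\ell_l(t)-\omega_lt}\ge c\sqrt{r(t)}.$$

Finally, multiply all the $b_j$ by one small constant to obtain $\alpha_j\le1/3$. ∎

### D. Proof of Lemma 4

The r.v. $X\bmod2\pi$ has distribution $\nu$. All factors of $P_k$ have nonnegative Fourier coefficients, so ${\rm E}(e^{i\omega_jX})\ge\alpha_j/2$. The lower bound follows from (6). For the upper bound, fix $t$ and write $G=G(t)$.

**Step 1 (complex translates).** For $s\ge0$, let

$$F_l(s)=1+2\sum_{j\in B_l}\alpha_j(e^{\omega_js}-1),\qquad\Pi_k=\prod_{l\le k}F_l,\qquad S_k=\sum_{l\le k}\sum_{j\in B_l}b_j.$$

For real $x$ we have $1+f_l(x)\ge1/2$. So the Taylor coefficients of $z\mapsto(1+f_l(x+z))/(1+f_l(x))$ are bounded in modulus by those of $F_l$. This domination is preserved by products and derivatives. Thus, for complex $z$,

$$|P_k(x+z)|\le P_k(x)\Pi_k(|z|),\qquad|P_k'(x+z)|\le P_k(x)\Pi_k'(|z|).\tag{17}$$

By (11), $F_l$ is a convex combination of $1$ and the functions $e^{\omega_js}$, $j\in B_l$. Hence $F_l\le e^{v_ls}$ and $F_l'\le v_lF_l$. Also $F_l-1\le2se^{v_ls}\sum_{j\in B_l}b_j$. Using $\Pi_k-1=\sum_{l\le k}\Pi_{l-1}(F_l-1)$, we obtain

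$$\Pi_k\le e^{d_ks},\qquad\Pi_k'\le d_k\Pi_k,\qquad\Pi_k\le1+2sS_ke^{d_ks}.\tag{18}$$

**Step 2 (adding one cluster).** Let $h_k=P_k*\gamma_t$. For $j\in B_k$, let $H_j$ be the convolution of $P_{k-1}(x)e^{i\omega_jx}$ with $\gamma_t$. Then $h_k-h_{k-1}=\sum_{j\in B_k}\alpha_j{\rm Re}\,H_j$. Checking on each exponential in $P_{k-1}$ gives

$$H_j(y)=e^{i\omega_jy-\omega_j^2t/2}\,{\rm E}\big[P_{k-1}(y+\sqrt tZ+i\omega_jt)\big].$$

Put $E_j=e^{-\omega_j^2t/2}\Pi_{k-1}(\omega_jt)$. Since $d_{k-1}\le\omega_j/9$, (17) and (18) imply

$$|H_j|\le E_jh_{k-1},\qquad|H_j'|\le2\omega_jE_jh_{k-1}.$$

All frequencies in earlier clusters are at most $\omega_j/10$, so $S_{k-1}\le Ge^{\omega_j^2t/200}$. As $\frac12-\frac19-\frac1{200}>\frac13$, the first and third bounds in (18) give

$$E_j\le e^{-\omega_j^2t/3},\qquad E_j\le e^{-\omega_j^2t/2}+2\omega_jt\,Ge^{-\omega_j^2t/3}.$$

We use the first of these for $H_j$ and the second for $H_j'$. With $A_k\le1/2$, we get

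$$|h_k-h_{k-1}|\le\tfrac12e^{-u_k^2t/3}h_{k-1},\tag{19}$$

$$|h_k'-h_{k-1}'|\le2h_{k-1}\Big(\sum_{j\in B_k}b_je^{-\omega_j^2t/2}+G\sup_{x\ge u_k^2t}xe^{-x/3}\Big).\tag{20}$$

**Step 3 (the periodic score).** Let $K\ge0$ be the number of clusters with $v_k^2t\le1$. By (17) at $z=0$,

$$|h_K'|\le2S_Kh_K\le2\sqrt e\,Gh_K.$$

For $k\ge K+2$, (11) gives $u_k^2t\ge100^{k-K-1}$. Hence (19) shows that $ch_K\le h_k\le Ch_K$ for all $k\ge K$, with absolute constants. For the same reason, the suprema in (20) have a sum over $k>K$ bounded by an absolute constant. Summing (20) gives $|h_k'|\le CGh_k$ for $k\ge K$.

Let $h=\nu*\gamma_t$. By their Fourier series, $h_k/2\pi$ and $h_k'/2\pi$ converge uniformly to $h$ and $h'$. Therefore

$$|h'|\le CGh\quad\text{on }\mathbb R.\tag{21}$$

**Step 4 (the window).** Under ${\rm E}_y$, let $U,U'$ be independent with distribution $\gamma_t(y-x)\nu(dx)/h(y)$. The p.d.f. of $X+\sqrt tZ$ is $p(y)=h(y){\rm E}_y[\psi^2(U)]$, and

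$$p'=\frac{h'}hp+\frac ht\,{\rm Cov}_y(\psi^2(U),U).$$

Put $\Delta=(\psi(U)-\psi(U'))(U-U')$. By symmetry, the covariance equals ${\rm E}_y[\psi(U)\Delta]$. The Cauchy-Schwarz inequality and (21) give

$$p'^2/p\le CG^2p+2t^{-2}h\,{\rm E}_y(\Delta^2).\tag{22}$$

For real $x,x'$, the sum $\sum_l(\psi(x+2\pi l)-\psi(x'+2\pi l))^2$ has at most six nonzero terms, so it is at most $C(x-x')^2$. By periodicity of $\nu$,

$$\int_{\mathbb R}h\,{\rm E}_y(\Delta^2)\,dy\le C\int_0^{2\pi}h\,{\rm E}_y(U-U')^4\,dy\le16C\int_0^{2\pi}h\,{\rm E}_y(U-y)^4\,dy.$$

The last integral equals $\int x^4\gamma_t(x)\,dx=3t^2$. Integrating (22) proves (12). ∎

### E. Proof of Result 2

If $r$ is bounded, the empty product gives the smooth p.d.f. $\psi^2/2\pi$. It has $\mathcal J_X\asymp1$ by Lemmas 2 and 4. Assume now that $r$ is unbounded.

**Step 1 (clusters).** Take the sequence of Lemma 3, and start a new cluster whenever $\omega_{j+1}\ge10\omega_j$. Inside a cluster, $\alpha_{j+1}\ge10\alpha_j$. The amplitudes are bounded, so every cluster is finite. If $\bar\alpha_k$ is the last amplitude in $B_k$, then

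$$|f_k(x)-\bar\alpha_k\cos(v_kx)|\le\bar\alpha_k/9,\qquad A_k\le\tfrac{10}9\bar\alpha_k\le\tfrac12.\tag{23}$$

Thus (11) holds. By (10) and (12), $X\sim\psi^2\nu$ satisfies $\mathcal J_X\asymp r$.

The function $\sum_jb_j^2e^{-\omega_j^2t}$ lies between $G_*^2$ and $G^2$, and its integral over $(0,1]$ is $\sum_j\alpha_j^2(1-e^{-\omega_j^2})$. Hence $\int_0^1r<\infty$ if and only if $\sum_k\bar\alpha_k^2<\infty$. The next two steps adapt Zygmund's dichotomy for Riesz products [13, Ch. V] to clusters.

**Step 2 ($\sum\bar\alpha_k^2<\infty$).** The degree of $P_{k-1}^2$ is less than $u_k$, so it is orthogonal to $f_k$. Over one period,

$$\int P_k^2=\int P_{k-1}^2(1+f_k^2)\le(1+A_k^2)\int P_{k-1}^2.$$

The $P_k$ are bounded in $L^2$, so $X$ has a square-integrable p.d.f.

**Step 3 ($\sum\bar\alpha_k^2=\infty$).** Put $s_k=\sum_{l\le k}\bar\alpha_l^2$. For $|x|\le1/2$ we have $\log(1+x)\le x-x^2/3$. By (23), $f_l^2\ge\bar\alpha_l^2(\frac5{18}+\frac12\cos(2v_lx))$. Hence

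$$\log P_k\le-\frac5{54}s_k+\sum_{l\le k}f_l-\frac16\sum_{l\le k}\bar\alpha_l^2\cos(2v_lx).$$

Each of the two sums has orthogonal terms and $L^2$ norm $O(\sqrt{s_k})$. So $P_k\to0$ in Lebesgue measure on a period.

Let $\sigma_d$ be the Fejér mean of order $d$ of $2\pi\nu$. By Lebesgue's theorem [13, Ch. III], $\sigma_d$ converges almost everywhere to the density of the absolutely continuous part of $2\pi\nu$. The Fourier coefficients of $2\pi\nu$ and $P_k$ agree at frequencies of modulus less than $8d_k$, so $P_k=2\sigma_{2d_k-1}-\sigma_{d_k-1}$. That density is therefore zero, and $\nu$ is singular.

Moreover, $\sigma_{d_k}\le\sup P_k\le(3/2)^k$. An atom of $\nu$ of mass $\delta>0$ at $x$ would give $\sigma_{d_k}(x)\ge\delta(d_k+1)\ge\delta10^{k-1}$ for all $k$, which is impossible. This proves part 1.

**Step 4 ($r=o(1/t)$).** Evaluating (10) at $t=\omega_j^{-2}$ shows that $\alpha_j\to0$, so $A_k\to0$. For $l\ge0$, let $q_l=2^{-l^2}$, and put in group $l$ the clusters with $q_{l+1}<4A_k^2\le q_l$. Every cluster belongs to one group, and every group is finite.

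Apply Lemma 4 to the polynomials $f_k/\sqrt{q_l}$ of group $l$. This gives an r.v. $X_l$ with a $C^\infty$ p.d.f. supported in $[-2\pi,2\pi]$. If $G_l$ is the part of $G$ that comes from group $l$, then

$$\tfrac14G_*^2\le\sum_lq_l\mathcal J_{X_l}\le C\sum_l(q_l+G_l^2)\le C(1+G^2).\tag{24}$$

Let $M$ be an independent index with $P(M=l)$ proportional to $q_l$, and set $X=X_M+15M$. This r.v. has a $C^\infty$ p.d.f. and finite exponential moments of all orders. The supports of its components are more than $2$ apart.

Let $Y=X+\sqrt tZ$ and $W={\rm E}(Z|Y,M)$. Let $(M',W')$ be a conditionally independent copy of $(M,W)$ given $Y$. By (5),

$$\sum_lP(M=l)\mathcal J_{X_l}(t)-\mathcal J_X(t)=\frac{{\rm E}(W-W')^2}{2t}.\tag{25}$$

We have $W=W'$ when $M=M'$, and ${\rm E}(W-W')^4\le48$. The component nearest to $Y$ is $M$ unless $|Z|\ge t^{-1/2}$, so $P(M\ne M')\le2P(|Z|\ge t^{-1/2})$. By the Cauchy-Schwarz inequality, (25) is at most $Ct^{-1}e^{-1/(4t)}$, which is bounded. Since $r$ is unbounded, (10) and (24) give $\mathcal J_X\asymp r$. ∎

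### F. Proof of necessity in Result 3 (a)-(c)

Let $X$ be as in (8). By monotonicity of $\mathcal J_X$, the series $\sum\rho_n/n^2$ converges if and only if $\int_0^1\mathcal J_X<\infty$.

**Case (a).** This is known from [7], and we recall a proof. If $X$ has p.d.f. $p_X$, then ${\rm E}(Z)=0$ gives

$${\rm E}|{\rm E}(Z|Y)|\le{\rm E}\big[|Z|\,\|p_X(\cdot-\sqrt tZ)-p_X\|_1\big]\to0\qquad(t\to0).$$

The r.v. ${\rm E}(Z|Y)$ is bounded in $L^4$, so it also tends to zero in $L^2$. By (5), $t\mathcal J_X(t)\to0$.

**Case (b).** Let $p_\tau\in L^2$. The bounds $P(\tau\le s)\le\|p_\tau\|_2\sqrt s$ and $P(\tau\ge s)\le1/s$ give ${\rm E}(X^2)<\infty$. Write $\mathcal H$ for differential entropy. Jensen's inequality gives

$$\mathcal H(\log\tau)=\mathcal H(\tau)-{\rm E}(\log\tau)\ge-\log\|p_\tau\|_2^2,$$

so $\mathcal H(X)>-\infty$. By de Bruijn's identity, for every $0<\epsilon<1$,

$$\tfrac12\int_\epsilon^1\mathcal J_X=\mathcal H(X+Z)-\mathcal H(X+\sqrt\epsilon Z)\le\mathcal H(X+Z)-\mathcal H(X)<\infty.$$

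**Case (c).** Suppose that $\int_0^1\mathcal J_X<\infty$, and let $\tilde p_t$ be the p.d.f. of $Y\bmod2\pi$. The heat equation and the Cauchy-Schwarz inequality give

$$-\frac d{dt}\int_0^{2\pi}\tilde p_t\log\tilde p_t=\frac12\int_0^{2\pi}\frac{\tilde p_t'^2}{\tilde p_t}\le\frac12\mathcal J_X(t).$$

So $\int\tilde p_t\log\tilde p_t$ is bounded as $t\to0$, and the $\tilde p_t$ are uniformly integrable. Their weak limit, the distribution of $X\bmod2\pi$, is absolutely continuous. Hence $X$ has a p.d.f. and cannot be singular. ∎

### G. Proof of Result 4

**Upper bound.** Let $t=1/n$ and $L=\log n>2$. Then $t/2=(1-s)t+st/L$ with $s=\frac12+\frac1{2(L-1)}$. By Lemma 2 and (5),

$$\frac{\mathcal J_X(t/2)}{\mathcal J_X(t)}\le\left(\frac{\mathcal J_X(t/L)}{\mathcal J_X(t)}\right)^s\le\left(\frac{nL}{\mathcal J_X(t)}\right)^s\le C\sqrt{\frac{n\log n}{\mathcal J_X(1/n)}}.$$

The last step uses $\mathcal J_X(t)\ge\mathcal J_X(1)$. If $\mathcal J_X$ is unbounded, the right side is $o(\sqrt{n\log n})$. Otherwise the left side is bounded. The claim follows from (8).

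**Optimality.** For an integer $n_k\ge3$, let $\lambda_k>e$ solve $\lambda_k=n_k\log\lambda_k$. Then $\lambda_k\ge n_k\log n_k$. Start from $n_1=3$ and choose each $n_k$ so large that

$$\lambda_k\ge2\lambda_{k-1},\qquad\lambda_ke^{-\lambda_k/n_{k-1}}\le1,\qquad k2^k(2+2\lambda_{k-1})\epsilon_{n_k}\le1.$$

The sequence

$$r_n=1+\sum_{k\ge1}2^{-k}\lambda_ke^{-\lambda_k/n}$$

is admissible, and $r_n/n\to0$ by dominated convergence. At $n=n_k$, the terms of index less than $k$ sum to at most $2\lambda_{k-1}$, and the remaining terms sum to at most $1$. Hence

$$r_{n_k}\le2+2\lambda_{k-1},\qquad r_{2n_k}\ge2^{-k}\sqrt{\lambda_k}.$$

It follows that $r_{2n_k}/r_{n_k}\ge k\epsilon_{n_k}\sqrt{n_k\log n_k}$. Result 3(a) provides a $C^\infty$ p.d.f. with ${\rm CRB}_n\asymp1/r_n$, and for large $k$ the factor $k$ absorbs the constants. ∎
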